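# A short convergence proof for the regularized proximal method for Noor's variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho and Petrot proved strong convergence of a regularized proximal point algorithm for Noor's variational inequality in a Hilbert space, subject to finitely many inverse strongly monotone equations. They assume that the problem is solvable, that the operator is hemicontinuous and $g$-monotone, and that $g$ is an expanding continuous affine mapping whose range contains the constraint set. Under the same assumptions, we prove their theorem from one inequality and one weakly convergent subsequence. The proof uses neither the regularization path nor the projection onto the solution set. It requires of the parameters only that $\alpha_n\to0$, $\alpha_n/c_n\to0$ and $\sum c_n\alpha_n=\infty$. These conditions are weaker than theirs and admit $\alpha_n=1/n$.

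**Keywords:** general variational inequality; Tikhonov regularization; proximal point algorithm; inverse strongly monotone mapping; strong convergence

## 1 Introduction and preliminaries

Variational inequalities for monotone operators go back to Browder [1] and to Hartman and Stampacchia [2]. Noor [3] proposed a version in which the constraint is placed on an image of the unknown. Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,g:H\to H$. Noor's problem asks for $u^*\in g^{-1}(K)$ such that

$$\langle A(u^*),g(v)-g(u^*)\rangle\ge0\quad\text{for all }v\in g^{-1}(K).\tag{1.1}$$

Given also $A_1,\dots,A_N:K\to H$, let $S$ be the set of their common zeros. Cho and Petrot [4], extending work of Kim and Buong [5] on the case $g=I$, studied the problem

$$\text{find a solution }u^*\text{ of (1.1) with }g(u^*)\in S.\tag{1.2}$$

Its solution set is denoted by $\mathrm{GVI}_K(A,g,S)$. We keep their hypotheses throughout:

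- **(H1)** $g$ is affine and continuous, $K\subset g(H)$, and $g$ is *expanding*: there is $\xi>0$ with $\|g(u)-g(v)\|\ge\xi\|u-v\|$ for all $u,v\in H$.
- **(H2)** $A$ is *hemicontinuous*, that is, weakly continuous along line segments, and *$g$-monotone*: $\langle A(u)-A(v),g(u)-g(v)\rangle\ge0$ for all $u,v\in H$.
- **(H3)** Each $A_i$ is *$\lambda_i$-inverse strongly monotone* for some $\lambda_i>0$: $\langle A_ix-A_iy,x-y\rangle\ge\lambda_i\|A_ix-A_iy\|^2$ for all $x,y\in K$.
- **(H4)** $\mathrm{GVI}_K(A,g,S)\ne\emptyset$.

Their main result [4, Theorem 3.2] concerns the algorithm (3.1) below, which has regularization parameters $\alpha_n>0$ and step sizes $c_n>0$. It states that the iterates satisfy $g(z_n)\to g(u^*)$ in norm for some solution $u^*$ of (1.2), provided that

$$\alpha_n\to0,\qquad\frac{\alpha_n-\alpha_{n+1}}{\alpha_{n+1}^2}\to0,\qquad\liminf_{n\to\infty}c_n\alpha_n>0.\tag{1.3}$$

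Their proof constructs a path of regularized solutions, proves that it converges, estimates its variation, and shows that the iterates follow it. The middle condition in (1.3), which rules out $\alpha_n=1/n$, is needed for the last step.

Other arguments are known when $g=I$ and all $A_i$ vanish. The algorithm is then an instance of Xu's regularization method [6], which builds on [7] and is closely related to the Halpern-type proximal method of [8, 9]. In that case it is known that no condition on $\alpha_n-\alpha_{n+1}$ is needed; see Wang and Cui [10]. The usual direct proof bounds the iterates, projects onto the solution set, establishes a limsup inequality at the projected point, and applies a recursion lemma of Xu [9]. For bounded step sizes one commonly adds the case distinction of Maingé [11]; see, for example, [12]. Moroşanu [13] has a very short proof, but it takes the convergence of the regularization path as known, and in the present notation it requires $c_n\alpha_n\to\infty$.

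Our proof does not identify the limit in advance. We find a number $r$, depending only on the iteration, such that $x_n=g(z_n)$ satisfies

$$\limsup_{n\to\infty}\|x_n-y\|^2+r\le\|y\|^2$$

whenever $y$ is the image under $g$ of a solution. The definition of $r$ then supplies such a $y$ with $\|y\|^2\le r$, and convergence follows.

We first remove $g$ from the notation. By (H1), $g$ is injective and $g^{-1}:K\to H$ is affine. Put

$$B=A\circ g^{-1},\qquad C=\sum_{i=1}^NA_i,\qquad D(x)=\sum_{i=1}^N\lambda_i\|A_ix\|^2.$$

By (H2), $B$ is monotone and hemicontinuous on $K$. By (H3), $C$ is monotone and Lipschitz. The image of $\mathrm{GVI}_K(A,g,S)$ under $g$ is the nonempty set

$$\Omega=\{y\in S:\langle By,v-y\rangle\ge0\text{ for all }v\in K\}.$$

For $x\in K$ and $y\in\Omega$, the monotonicity of $B$ and (H3) give

$$\langle Bx,x-y\rangle\ge0,\qquad\langle Cx,x-y\rangle\ge D(x).\tag{1.4}$$

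We shall also use the identity

$$2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2.\tag{1.5}$$

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The only lemma needed in the convergence proof combines the standard demiclosedness argument with Minty's argument [14].

**Lemma 1.1** *Assume (H1)–(H3). Let $p_k\in K$ and $w_k\in H$ satisfy $p_k\rightharpoonup q$, $D(p_k)\to0$, $w_k\to0$ and*

$$\langle Bp_k+w_k,v-p_k\rangle\ge0\quad\text{for all }v\in K.$$

*Then $q\in\Omega$.*

*Proof* The set $K$ is weakly closed, so $q\in K$. Since $A_ip_k\to0$, passing to the limit in

$$\lambda_i\|A_ip_k-A_iq\|^2\le\langle A_ip_k-A_iq,p_k-q\rangle$$

gives $A_iq=0$. By monotonicity, $\langle Bv+w_k,v-p_k\rangle\ge0$, and hence $\langle Bv,v-q\rangle\ge0$ for all $v\in K$. Replace $v$ by $q+s(v-q)$, divide by $s\in(0,1)$, and let $s\downarrow0$. Hemicontinuity gives $\langle Bq,v-q\rangle\ge0$. $\square$

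The following classical theorem is used only to check that the regularized solutions and the iterates are well defined.

**Lemma 1.2** ([1, 2]; see also [15]) *Let $T:K\to H$ be hemicontinuous, and suppose that there is $\tau>0$ with $\langle Tx-Ty,x-y\rangle\ge\tau\|x-y\|^2$ for all $x,y\in K$. Then exactly one $x\in K$ satisfies $\langle Tx,v-x\rangle\ge0$ for all $v\in K$.*

From now on, $\mu\in(0,1)$ is fixed.

## 2 Regularization

This section recovers the regularization theorem [4, Theorem 2.1] and shows the idea in the stationary case. Section 3 does not depend on it.

For $\alpha\in(0,1)$, the regularized problem asks for $u_\alpha\in g^{-1}(K)$ such that

$$\Big\langle A(u_\alpha)+\alpha^\mu\sum_{i=1}^NA_i(g(u_\alpha))+\alpha g(u_\alpha),\,g(v)-g(u_\alpha)\Big\rangle\ge0\quad\text{for all }v\in g^{-1}(K).\tag{2.1}$$

**Theorem 2.1** *Assume (H1)–(H4). Then:*

1. *Problem (2.1) has a unique solution $u_\alpha$ for each $\alpha\in(0,1)$.*
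2. *As $\alpha\downarrow0$, $g(u_\alpha)$ converges strongly to the unique element of least norm in $\Omega$.*
3. *There is $M>0$ such that $\|g(u_\alpha)-g(u_\beta)\|^2\le M|\alpha-\beta|/\alpha^2$ for all $\alpha,\beta\in(0,1)$.*

*Proof* (1) In terms of $p_\alpha=g(u_\alpha)$, the problem reads

$$\langle Bp_\alpha+\alpha^\mu Cp_\alpha+\alpha p_\alpha,v-p_\alpha\rangle\ge0\quad\text{for all }v\in K,\tag{2.2}$$

so Lemma 1.2 applies.

(2) Take $v=y\in\Omega$ in (2.2). By (1.4) and (1.5),

$$\|p_\alpha-y\|^2+\|p_\alpha\|^2+2\alpha^{\mu-1}D(p_\alpha)\le\|y\|^2.\tag{2.3}$$

Thus $\{p_\alpha\}$ is bounded, and $D(p_\alpha)\to0$ as $\alpha\downarrow0$. Every null sequence of parameters has a subsequence along which $p_\alpha\rightharpoonup q$ for some $q$, and $q\in\Omega$ by Lemma 1.1. Taking $y=q$ in (2.3) and using weak lower semicontinuity of the norm, we get $p_\alpha\to q$ along this subsequence. Now (2.3) gives $\|q-y\|^2+\|q\|^2\le\|y\|^2$ for all $y\in\Omega$. So $q$ is the unique element of least norm in $\Omega$, whichever null sequence was chosen.

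(3) Let $d=p_\alpha-p_\beta$. Test (2.2) for $\alpha$ at $p_\beta$ and for $\beta$ at $p_\alpha$, and add. Since $B$ and $C$ are monotone,

$$\alpha\|d\|^2\le\langle(\beta^\mu-\alpha^\mu)Cp_\beta+(\beta-\alpha)p_\beta,d\rangle\le\frac{|\alpha-\beta|}{\alpha}\big(\|Cp_\beta\|+\|p_\beta\|\big)\|d\|.$$

Here we used $\alpha<1$ and $|(\beta/\alpha)^\mu-1|\le|\beta/\alpha-1|$. The norms on the right are bounded independently of $\alpha$ and $\beta$, which proves (3). $\square$

## 3 Main results

The algorithm of [4] starts from any $z_1\in g^{-1}(K)$ and determines $z_{n+1}\in g^{-1}(K)$ by requiring that

$$\Big\langle c_n\Big[A(z_{n+1})+\alpha_n^\mu\sum_{i=1}^NA_i(g(z_{n+1}))+\alpha_ng(z_{n+1})\Big]+g(z_{n+1})-g(z_n),\,g(v)-g(z_{n+1})\Big\rangle\ge0\tag{3.1}$$

for all $v\in g^{-1}(K)$. With $x_n=g(z_n)$, this says that for all $v\in K$,

$$\langle Bx_{n+1}+w_n,v-x_{n+1}\rangle\ge0,\qquad w_n:=\alpha_n^\mu Cx_{n+1}+\alpha_nx_{n+1}+\frac{x_{n+1}-x_n}{c_n}.\tag{3.2}$$

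**Proposition 3.1** *Assume (H1)–(H3), and let $c_n,\alpha_n>0$. Then (3.1) determines a unique sequence $\{z_n\}$ from each $z_1\in g^{-1}(K)$.*

*Proof* Apply Lemma 1.2 to $Tx=Bx+\alpha_n^\mu Cx+\alpha_nx+(x-x_n)/c_n$. $\square$

**Theorem 3.2** *Assume (H1)–(H4), and let $c_n,\alpha_n>0$ satisfy*

$$\alpha_n\to0,\qquad\frac{\alpha_n}{c_n}\to0,\qquad\sum_{n=1}^\infty c_n\alpha_n=\infty.\tag{3.3}$$

*Then the sequence defined by (3.1) satisfies $g(z_n)\to g(u^*)$ and $z_n\to u^*$, where $u^*$ is the unique minimizer of $\|g(\cdot)\|$ on $\mathrm{GVI}_K(A,g,S)$.*

Since $\alpha_n/c_n=\alpha_n^2/(c_n\alpha_n)$, the first and third conditions in (1.3) already imply (3.3). Hence this theorem contains [4, Theorem 3.2].

*Proof* Put $t_n=c_n\alpha_n$ and

$$r_n=\|x_{n+1}\|^2+2\alpha_n^{\mu-1}D(x_{n+1})+\frac{\|x_{n+1}-x_n\|^2}{t_n},\qquad r=\liminf_{n\to\infty}r_n\in[0,\infty].$$

*Step 1: For every $y\in\Omega$,*

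$$\limsup_{n\to\infty}\|x_n-y\|^2+r\le\|y\|^2.\tag{3.4}$$

Taking $v=y$ in (3.2) and using (1.4), we get $\langle w_n,x_{n+1}-y\rangle\le0$. Multiply by $2c_n$, and apply (1.4) to the first term of $w_n$ and (1.5) to the other two:

$$\begin{aligned}
0&\ge2c_n\alpha_n^\mu D(x_{n+1})+t_n\big(\|x_{n+1}\|^2+\|x_{n+1}-y\|^2-\|y\|^2\big)\\
&\qquad+\|x_{n+1}-x_n\|^2+\|x_{n+1}-y\|^2-\|x_n-y\|^2\\
&=(1+t_n)\|x_{n+1}-y\|^2-\|x_n-y\|^2+t_n\big(r_n-\|y\|^2\big).
\end{aligned}$$

Fix a real number $s<r$ and let $a_n=\|x_n-y\|^2+s-\|y\|^2$. For all large $n$ we have $r_n\ge s$, so the inequality above gives $a_{n+1}\le a_n/(1+t_n)$. Since $\prod(1+t_n)=\infty$, it follows that $\limsup a_n\le0$. Letting $s\uparrow r$ proves (3.4).

*Step 2: Some $q\in\Omega$ satisfies $\|q\|^2\le r$.*

Since $\Omega\ne\emptyset$, (3.4) shows that $r<\infty$. As $\|x_{n+1}\|^2\le r_n$, there is a subsequence along which $r_n\to r$ and $x_{n+1}\rightharpoonup q$ for some $q$. Then $\|q\|^2\le r$. Along this subsequence, the definition of $r_n$ and (3.3) give

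$$2D(x_{n+1})\le\alpha_n^{1-\mu}r_n\to0,\qquad\Big\|\frac{x_{n+1}-x_n}{c_n}\Big\|^2\le\frac{\alpha_n}{c_n}\,r_n\to0.$$

Hence all three terms of $w_n$ tend to $0$ along it, and Lemma 1.1 applied to (3.2) gives $q\in\Omega$.

Taking $y=q$ in (3.4) shows that the whole sequence $\{x_n\}$ converges strongly to $q$. Then (3.4) yields $\|q-y\|^2+\|q\|^2\le\|y\|^2$ for all $y\in\Omega$, so $q$ is the unique element of least norm in $\Omega$. Finally, $u^*=g^{-1}(q)$ satisfies $\xi\|z_n-u^*\|\le\|x_n-q\|\to0$. $\square$

**Example 3.3** Conditions (3.3) hold for $\alpha_n=1/n$, with either $c_n=n$ or $c_n=1$. Cho and Petrot [4, Remark 3.4] proposed looking for an algorithm for (1.2) that admits $\alpha_n=1/n$. Theorem 3.2 shows that their own algorithm does. The step sizes may even tend to zero, as with $\alpha_n=n^{-2/3}$ and $c_n=n^{-1/3}$.

The last condition in (3.3) cannot be omitted. If $K=H$, $g=I$ and $A=A_i=0$, then $x_{n+1}=x_n/(1+c_n\alpha_n)$. For $x_1\ne0$, this sequence tends to the least-norm solution $0$ only if $\sum c_n\alpha_n=\infty$.

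**Remark 3.4** The ingredients of the proof have precedents. Using a weak cluster point as the test point is the classical way to treat a regularization path, going back to Browder [16], and Section 2 follows that pattern. Expanding the Tikhonov term by (1.5) is familiar in continuous time; see Cominetti, Peypouquet and Sorin [17] and Boţ and Nguyen [18, Lemma 2.2]. Showing that residuals vanish only along a suitably chosen extremal subsequence is a known device for Halpern-type methods; versions of it appear in [11, 19].

The simplification here comes from collecting the squared norm and both residuals in a single quantity $r_n$ that does not involve $y$. One subsequence then serves for all solutions at once, so its weak limit can be substituted back into (3.4).

## 4 Conclusion

Under (H1)–(H4), we have proved the convergence theorem of Cho and Petrot with the weaker parameter conditions (3.3), and have identified the limit. The convergence proof consists of Lemma 1.1 and the two steps of Theorem 3.2. It uses no regularization path, no preliminary bound on the iterates, no closedness or convexity of the solution set, no auxiliary lemma on real sequences, and no case distinction. Beyond elementary algebra, it rests only on the basic properties of weak convergence in a Hilbert space.
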